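# A Short Proof of the Error Bound for Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lizotte, Bowling and Schuurmans showed that projected on-policy dynamic programming over visit distributions has error at most $1/(1-\gamma)$ times the best representable error. In this paper, we give a simpler proof, which compares the fixed point with a single other matrix and averages one scalar inequality. It uses neither contraction of the update nor non-expansion of the projection, and it gives the smaller factor $1/\sqrt{1-\gamma}$. The same inequality also yields convergence and the optimal factor $1/\sqrt{1-\gamma^2}$.

## 1 Introduction

Dynamic programming (DP) can be carried out on visit distributions in place of value functions [1]. Wang, Lizotte, Bowling and Schuurmans [2] combined this dual approach with function approximation, following each on-policy update $\mathcal O$ by a projection $\mathcal P$ onto a simplex of representable matrices. Their main result [2, Theorem 2] compares the resulting fixed point $H_+$ with the exact solution $H_\Pi$:

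$$\|H_+-H_\Pi\|_{\mathbf z,\mathbf r}\;\le\;\frac1{1-\gamma}\,\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}. \tag{1}$$

The simplest earlier proof known to us follows Tsitsiklis and Van Roy [3]: show that the update contracts, show that the projection does not expand, and apply the triangle inequality. On a convex set, non-expansion is in turn derived from a variational inequality. Bertsekas [4] develops projected equations from the variational viewpoint. The recent analysis of convex classes by van der Laan and Kallus [5] also rests on non-expansion, and obtains a bound of the form (1).

We show that the bound needs only one comparison:

> $H_+$ is at least as close to $\mathcal OH_+$ as the mixture $\gamma H_++(1-\gamma)\mathcal PH_\Pi$ is.

Taking the discount factor as the mixing weight makes the cross terms cancel, and what remains is stronger than (1). The complete argument is Lemma 1 followed by the proof of Theorem 2. For completeness, Theorem 1 reuses the lemma to show that $H_+$ exists and that the iteration converges to it.

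Two of the ingredients are familiar. Testing a minimizer against a convex combination is a standard device in learning theory and optimization [6, 7]. Averaging over a stationary transition is used in analyses of temporal difference learning [3, 8, 9, 10]. The contribution here is the choice of comparison, and the resulting proof.

## 2 Preliminaries

Fix a finite Markov decision process with transition matrix $P$, reward vector $\mathbf r$ and discount factor $0\le\gamma<1$, together with a policy $\Pi$. In the notation of [2], the policy induces a Markov chain on state-action pairs with transition matrix $P\Pi$. This matrix is *stochastic*: it is nonnegative and its rows sum to one. We index state-action pairs by $i$ and $j$.

Let $\mathbf z\ge0$ be stationary, so that $\mathbf z^\top P\Pi=\mathbf z^\top$, and write
$$\|\mathbf q\|_{\mathbf z}^2=\sum_i z_iq_i^2 .$$
The chain need not be irreducible, and $\mathbf z$ may have zero entries.

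## 3 Dual Representations

In the primal, the on-policy update sends a vector $\mathbf q$ to $\mathbf r+\gamma P\Pi\mathbf q$. In the dual, it acts on square matrices:
$$\mathcal OH=(1-\gamma)I+\gamma P\Pi H .$$
Its unique fixed point is the discounted visit matrix $H_\Pi=(1-\gamma)\sum_{t\ge0}(\gamma P\Pi)^t$. Subtracting $H_\Pi=\mathcal OH_\Pi$ gives
$$\mathcal OH-H_\Pi=\gamma P\Pi\,(H-H_\Pi). \tag{2}$$
Matrices are measured by the pseudo-norm $\|H\|_{\mathbf z,\mathbf r}=\|H\mathbf r\|_{\mathbf z}$.

## 4 DP with function approximation

Primal approximations range over a linear subspace. Dual approximations range over $\mathrm{simplex}(\Psi)$, the convex hull of $k$ stochastic basis matrices. We use only that this set is nonempty, compact and convex.

### 4.1 Projection Operator

The projection of [2] is
$$\mathcal PH\in\operatorname*{argmin}_{\hat H\in\mathrm{simplex}(\Psi)}\|H-\hat H\|_{\mathbf z,\mathbf r}^2 . \tag{3}$$
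There may be several minimizers, and everything below holds for any choice among them. We call $H_+$ a *fixed point* of $\mathcal{PO}$ if it is a minimizer in (3) for the target $H=\mathcal OH_+$. This covers every solution of $H_+=\mathcal{PO}H_+$, however ties are broken.

The following lemma turns one comparison of distances into an error bound.

**Lemma 1** *Let $T$ be stochastic with $\mathbf z^\top T=\mathbf z^\top$, and let $0\le\lambda<1$. For any vectors $\mathbf e,\mathbf f,\mathbf d$,*
$$\|\mathbf e-\lambda T\mathbf f\|_{\mathbf z}\le\|\lambda\mathbf e+(1-\lambda)\mathbf d-\lambda T\mathbf f\|_{\mathbf z}
\quad\Longrightarrow\quad
\|\mathbf e\|_{\mathbf z}^2\le\lambda\|\mathbf f\|_{\mathbf z}^2+\|\mathbf d\|_{\mathbf z}^2 .$$

*Proof:* For real numbers $e,f,d$, convexity of the square gives
$$\begin{aligned}
\big(\lambda(e-f)+(1-\lambda)d\big)^2-(e-\lambda f)^2
&\le\lambda(e-f)^2+(1-\lambda)d^2-(e-\lambda f)^2\\
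&=(1-\lambda)\,(\lambda f^2+d^2-e^2).
\end{aligned}$$
Substitute $(e_i,f_j,d_i)$ and sum with weights $z_iT_{ij}$. The left side is affine in $f$, so summing over $j$ replaces $f_j$ by $(T\mathbf f)_i$, and its total is nonnegative by hypothesis. Both marginals of the weights equal $\mathbf z$, so the right side sums to $(1-\lambda)(\lambda\|\mathbf f\|_{\mathbf z}^2+\|\mathbf d\|_{\mathbf z}^2-\|\mathbf e\|_{\mathbf z}^2)$. ∎

We take $T=P\Pi$ unless stated otherwise.

### 4.2 On-policy convergence

The case $\mathbf d=0$ recovers the known contraction property of the projected update. We use it for existence and convergence only. The error bound in Section 4.3 does not depend on it.

**Theorem 1** $\ \|\mathcal{PO}H_1-\mathcal{PO}H_2\|_{\mathbf z,\mathbf r}\le\gamma\|H_1-H_2\|_{\mathbf z,\mathbf r}$

*Proof:* For $m=1,2$, put $\mathbf x_m=(\mathcal{PO}H_m)\mathbf r$ and $\mathbf u_m=(\mathcal OH_m)\mathbf r$. With $\mathbf e=\mathbf x_1-\mathbf x_2$ and $\mathbf g=(H_1-H_2)\mathbf r$, the parallelogram law reads
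$$2\|\mathbf x_1-\mathbf u_1\|_{\mathbf z}^2+2\|\mathbf x_2-\mathbf u_2\|_{\mathbf z}^2
=\|\mathbf x_1+\mathbf x_2-\mathbf u_1-\mathbf u_2\|_{\mathbf z}^2+\|\mathbf e-\gamma P\Pi\mathbf g\|_{\mathbf z}^2 .$$
Move the two projections equally toward their midpoint, so that their difference is multiplied by $\lambda\in(0,1)$. They stay in the simplex, so the left side cannot decrease, while the first term on the right is unchanged. Hence $\|\mathbf e-\gamma P\Pi\mathbf g\|_{\mathbf z}\le\|\lambda\mathbf e-\gamma P\Pi\mathbf g\|_{\mathbf z}$. Lemma 1 with $\mathbf d=0$ and $\mathbf f=(\gamma/\lambda)\mathbf g$ gives $\|\mathbf e\|_{\mathbf z}^2\le(\gamma^2/\lambda)\|\mathbf g\|_{\mathbf z}^2$. Let $\lambda\to1$. ∎

Existence follows as usual from Banach's theorem: a contraction of a nonempty complete metric space into itself has a fixed point. Indeed, $H\mapsto\mathrm{diag}(\mathbf z)^{1/2}H\mathbf r$ maps the simplex onto a compact set and turns the pseudo-norm into the Euclidean norm. By Theorem 1, $\mathcal{PO}$ induces a well-defined contraction of this set. Thus some $H_+$ in the simplex is at distance zero from $\mathcal{PO}H_+$, and so is itself a minimizer for the target $\mathcal OH_+$.

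Theorem 1 then gives, from any initial matrix $H_0$,
$$\|(\mathcal{PO})^tH_0-H_+\|_{\mathbf z,\mathbf r}\le\gamma^t\|H_0-H_+\|_{\mathbf z,\mathbf r}.$$
It also shows that any two fixed points are at distance zero. That is, $H_+\mathbf r$ is unique on the support of $\mathbf z$, and unique outright when $\mathbf z>0$.

### 4.3 Approximation error

We now prove the main result, for every fixed point $H_+$. It implies (1) because $\sqrt{1-\gamma}\ge1-\gamma$.

**Theorem 2** $\ \|H_+-H_\Pi\|_{\mathbf z,\mathbf r}\le\dfrac1{\sqrt{1-\gamma}}\,\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}$

*Proof:* Put $\mathbf e=(H_+-H_\Pi)\mathbf r$ and $\mathbf d=(\mathcal PH_\Pi-H_\Pi)\mathbf r$. The matrix $\gamma H_++(1-\gamma)\mathcal PH_\Pi$ lies in the simplex, so it is no closer to $\mathcal OH_+$ than $H_+$ is. By (2), this says
$$\|\mathbf e-\gamma P\Pi\mathbf e\|_{\mathbf z}\le\|\gamma\mathbf e+(1-\gamma)\mathbf d-\gamma P\Pi\mathbf e\|_{\mathbf z}.$$
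Lemma 1 with $\lambda=\gamma$ and $\mathbf f=\mathbf e$ gives $\|\mathbf e\|_{\mathbf z}^2\le\gamma\|\mathbf e\|_{\mathbf z}^2+\|\mathbf d\|_{\mathbf z}^2$. ∎

For comparison, the usual proof of (1), written out from the same definitions, has four stages.

1. Jensen's inequality and stationarity show that $\mathcal O$ is a contraction.
2. Differentiating (3) along segments gives a variational inequality for $\mathcal P$.
3. Two instances of that inequality, for the targets $\mathcal OH_+$ and $H_\Pi$, are added. Cauchy–Schwarz then gives non-expansion.
4. The triangle inequality through $\mathcal PH_\Pi$ combines these estimates.

Lemma 1 uses the same tools as stage 1 alone, namely convexity of the square and stationarity. The other three stages are replaced by evaluating (3) at one matrix.

Nor is non-expansion used implicitly. The proof of Theorem 2 remains valid if the simplex is replaced by any set that has a fixed point $H_+$ and contains that one mixture. Such a set may be finite, in which case its projection need not even be continuous.

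In the primal, the Pythagorean theorem is known to improve the factor to $1/\sqrt{1-\gamma^2}$; see [11, Section 3.1.2], where this is credited to Tsitsiklis and Van Roy. That argument relies on orthogonality to a subspace, which can fail at the boundary of a simplex. In the dual, we obtain the same factor by varying the mixing weight.

**Corollary 1** $\ \|H_+-H_\Pi\|_{\mathbf z,\mathbf r}\le\dfrac1{\sqrt{1-\gamma^2}}\,\|\mathcal PH_\Pi-H_\Pi\|_{\mathbf z,\mathbf r}$

*Proof:* In the proof of Theorem 2, compare with $\lambda H_++(1-\lambda)\mathcal PH_\Pi$ for $\lambda\in(0,1)$. Lemma 1 with $\mathbf f=(\gamma/\lambda)\mathbf e$ gives $\|\mathbf e\|_{\mathbf z}^2\le(\gamma^2/\lambda)\|\mathbf e\|_{\mathbf z}^2+\|\mathbf d\|_{\mathbf z}^2$. Let $\lambda\to1$. ∎

## 5 Examples

Consider two states and a single action that swaps them, with $\mathbf z=(\frac12,\frac12)^\top$ and $\mathbf r=(1,0)^\top$. A stochastic matrix $H$ is determined by its first column $H\mathbf r$, which can be any point of $[0,1]^2$.

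**The Optimal Factor.** Let $0<\gamma<1$. The point $\mathbf p=H_\Pi\mathbf r=(1,\gamma)^\top/(1+\gamma)$ is interior to the square. Choose $\theta$ with $\sin2\theta=\gamma$, and put
$$\mathbf e=\varepsilon(\cos\theta,\sin\theta)^\top,\qquad \mathbf u=\gamma P\Pi\mathbf e,\qquad \mathbf d=\mathbf e-\mathbf u .$$
Then $\mathbf e^\top\mathbf u=\gamma^2\varepsilon^2=\mathbf u^\top\mathbf u$. Hence $\mathbf d\perp\mathbf u$ and $\|\mathbf d\|_{\mathbf z}^2=(1-\gamma^2)\|\mathbf e\|_{\mathbf z}^2$.

For small $\varepsilon>0$, take basis matrices $B_1,B_2$ with first columns $\mathbf p+\mathbf e$ and $\mathbf p+\mathbf d$. The segment between these columns has direction $\mathbf u$. Both $(B_1-\mathcal OB_1)\mathbf r$ and $(B_2-H_\Pi)\mathbf r$ equal $\mathbf d$, which is perpendicular to the segment. Therefore $H_+=B_1$ and $\mathcal PH_\Pi=B_2$, and Corollary 1 holds with equality.

**The Form of Non-expansion.** Theorem 1 of [2] is printed as $\|\mathcal PH\|_{\mathbf z,\mathbf r}\le\|H\|_{\mathbf z,\mathbf r}$, which is false in general. If the only basis matrix has first column $(1,1)^\top$ and $H$ has first column $(0,0)^\top$, then the left side is $1$ and the right side is $0$.

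What the proof of (1) in [2] actually uses is the two-point form
$$\|\mathcal PH_1-\mathcal PH_2\|_{\mathbf z,\mathbf r}\le\|H_1-H_2\|_{\mathbf z,\mathbf r}.$$
This classical inequality is correct. It also follows from our proof of Theorem 1, on omitting $\mathcal O$ and replacing $P\Pi$ by $I$ and $\gamma$ by $1$.

## 6 Conclusion

The error bound for projected dual dynamic programming follows from one comparison, with the mixture $\gamma H_++(1-\gamma)\mathcal PH_\Pi$, and one use of the convexity of the square. The argument needs no additional assumptions and improves the factor from $1/(1-\gamma)$ to $1/\sqrt{1-\gamma}$. Letting the mixing weight tend to one gives $1/\sqrt{1-\gamma^2}$, which cannot be improved even with two states and two basis matrices.
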